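# Exact subthreshold voltage moments of synchronously driven conductance-based neurons from a Poisson coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous synaptic inputs offer an explanation for the large voltage fluctuations of cortical neurons. Becker, Li, Priebe, Seidemann, and Taillefumier made this explanation quantitative by computing the stationary voltage mean and variance of a conductance-based neuron in the limit of instantaneous synapses. Their model has a compound Poisson drive, rectangular conductance pulses of common duration, a constant injected current, and no spiking reset. We give a short proof of both formulas for this model, including the passage to the limit, for an arbitrary joint law of the excitatory and inhibitory jumps. The voltage is written as the conditional mean of the reversal potential carried by the last point of an auxiliary Poisson process. The mean is then read from one copy of that process and the variance from two. Each synaptic efficacy appears as a Poisson rate, and no moment equation has to be solved. The same coupling bounds the error due to a nonzero synaptic time, linearly in that time.

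## I. INTRODUCTION

The membrane voltage of a cortical neuron fluctuates by several millivolts, even under repeated stimulation [1]. Fluctuations of this size are hard to obtain from many weak, independent synapses, whose contributions average out. Becker *et al.* [2] argued that weak input synchrony resolves the difficulty. Their argument rests on exact formulas for the stationary voltage mean and variance of the all-or-none-conductance-based (AONCB) neuron with instantaneous synapses.

These formulas are harder to derive than their form suggests, because conductance noise is multiplicative. Classical treatments resort to diffusion or effective-time-constant approximations [3,4], and exact treatments at positive synaptic time yield multiple integrals [5]. The derivation in [2] evaluates a four-time exponential functional of the input, differentiates it, and integrates the result over two regions before taking the limit. It occupies seven appendices.

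Shorter routes begin with the limit dynamics, in which the voltage jumps according to Marcus' rule [6]. Becker, Baccelli, and Taillefumier [7] combine that rule with the principle that Poisson arrivals see time averages, and solve a triangular system for the moments. The limit dynamics can also be described by a master equation [8], or treated as a linear Lévy-driven equation, whose first two moments are known [9]. To recover the full result of [2] in these ways, one must derive the jump rule, prove that the stationary moments converge to those of the jump dynamics, and solve the moment equations.

Here, we replace these three steps with a single construction. We regard each conductance as the rate of a random clock, whose ticks carry the corresponding reversal potential. Given the input, the voltage is exactly the mean value of the last tick. Shortening the synaptic pulses moves the ticks without changing their number or their values, which settles the limit. The moments then follow from the fact that, among competing Poisson processes, each comes first with probability proportional to its rate. Tracing independent copies backward in time is the duality method of interacting particle systems [10], and our variance calculation is closely related to the sampling construction of Gnedin and Pitman [11] (see Sec. IV A).

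Our main result is a proof of the two formulas of [2], with an explicit rate of convergence. It has the same restrictions as the original. First, spike generation and reset are ignored. Second, synaptic events form a stationary Poisson process with independent sizes. Third, the excitatory and inhibitory pulses of an event have the same onset and duration. The complete proof is given in Appendices A–D, and Table I lists the notations.

**TABLE I.** Main notations.

| Symbol | Meaning |
|---|---|
| $\tau$, $\epsilon\tau$ | membrane time constant, synaptic activation time |
| $u$, $V_\mathrm{e}$, $V_\mathrm{i}$ | resting, excitatory, and inhibitory potentials |
| $\Delta$ | largest difference between these three potentials |
| $Z$, $b$ | synaptic input, rate of its events |
| $W=W_\mathrm{e}+W_\mathrm{i}$, $\theta=W_\mathrm{e}/W$ | total size and excitatory fraction of an event |
| $\mathbb{E}_\mathrm{ei}$ | expectation over the jump $(W_\mathrm{e},W_\mathrm{i})$ |
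| $V_\epsilon$, $V$ | stationary voltage at time $0$, and its limit |
| $X_\epsilon$, $X$ | value of the last tick, value of the last source |

## II. STOCHASTIC MODEL AND ANALYSIS

### A. All-or-none conductances with synchronous drive

We use the model of [2]. The leak reversal potential is set to zero, so that a neuron with leak conductance $G$ and constant injected current $I$ rests at $u=I/G$. Its voltage obeys

$$
\dot V_\epsilon=\frac{u-V_\epsilon}{\tau}+h_\mathrm{e}\,(V_\mathrm{e}-V_\epsilon)+h_\mathrm{i}\,(V_\mathrm{i}-V_\epsilon). \tag{1}
$$

The input $Z$ consists of event times $T_n$, which form a Poisson process of rate $b<\infty$ on the real line, and of i.i.d. jumps $(W_{\mathrm{e},n},W_{\mathrm{i},n})$, independent of these times. The jump law $p_\mathrm{ei}$ is any probability distribution on $[0,\infty)^2\setminus\{(0,0)\}$. It encodes all the input synchrony, and we impose no moment condition on it. Each event opens the conductances for a time $\epsilon\tau$:

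$$
h_\mathrm{e/i}(t)=\frac{1}{\epsilon\tau}\sum_n W_{\mathrm{e/i},n}\,\mathbf{1}_{\{T_n\le t<T_n+\epsilon\tau\}}. \tag{2}
$$

Pulses may overlap. The limit of instantaneous synapses is $\epsilon\to0^+$.

### B. Conductances as rates of Poisson ticks

Given $Z$, we draw the following objects independently.

1. *Leak ticks* form a Poisson process of rate $1/\tau$ on the time axis. Each has value $u$.
2. Each event $n$ receives a *pattern*, which is a Poisson process of rate $W_n$ on $[0,1)$. Independently, each point of the pattern has value $V_\mathrm{e}$ with probability $\theta_n$, and $V_\mathrm{i}$ otherwise.

A point $x$ of pattern $n$ produces a tick of the same value at time $T_n+\epsilon\tau x$. Let $X_\epsilon$ be the value of the last tick before time $0$, counting both leak and synaptic ticks. We show in Appendix A that the stationary voltage at time $0$ is

$$
V_\epsilon=\mathbb{E}[X_\epsilon\mid Z]\qquad\text{for every }\epsilon>0. \tag{3}
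$$

The patterns do not depend on $\epsilon$, which suggests the limit. Call a *source* either a leak tick or an event with a nonempty pattern. Such an event is dated $T_n$, and its value is that of the rightmost point of its pattern. Let $X$ be the value of the last source dated before $0$, and set

$$
V=\mathbb{E}[X\mid Z]. \tag{4}
$$

### C. Moment calculations

The synaptic efficacies of [2] are

$$
\begin{aligned}
a_{\mathrm{e},1}&=b\tau\,\mathbb{E}_\mathrm{ei}\big[\theta\,(1-e^{-W})\big], &
a_{\mathrm{e},2}&=\tfrac{b\tau}{2}\,\mathbb{E}_\mathrm{ei}\big[\theta\,(1-e^{-2W})\big],\\
a_{\mathrm{e},12}&=\tfrac{b\tau}{2}\,\mathbb{E}_\mathrm{ei}\big[\theta\,(1-e^{-W})^2\big], &
c_\mathrm{ei}&=\tfrac{b\tau}{2}\,\mathbb{E}_\mathrm{ei}\big[\theta(1-\theta)(1-e^{-W})^2\big].
\end{aligned} \tag{5}
$$

The inhibitory efficacies $a_{\mathrm{i},1}$, $a_{\mathrm{i},2}$, and $a_{\mathrm{i},12}$ are obtained by replacing $\theta$ with $1-\theta$.

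**Main result.** *For the model of Sec. II A, the stationary mean and variance satisfy*

$$
\lim_{\epsilon\to0^+}\mathbb{E}[V_\epsilon]=\mathbb{E}[V]=m:=\frac{a_{\mathrm{e},1}V_\mathrm{e}+a_{\mathrm{i},1}V_\mathrm{i}+I/G}{1+a_{\mathrm{e},1}+a_{\mathrm{i},1}}, \tag{6}
$$

$$
\lim_{\epsilon\to0^+}\mathbb{V}[V_\epsilon]=\mathbb{V}[V]=\frac{a_{\mathrm{e},12}(V_\mathrm{e}-m)^2+a_{\mathrm{i},12}(V_\mathrm{i}-m)^2-c_\mathrm{ei}(V_\mathrm{e}-V_\mathrm{i})^2}{1+a_{\mathrm{e},2}+a_{\mathrm{i},2}}. \tag{7}
$$

*Moreover, for every $\epsilon>0$,*

$$
\mathbb{E}\,|V_\epsilon-V|\le 2\epsilon\,(1+a_{\mathrm{e},1}+a_{\mathrm{i},1})\,\Delta. \tag{8}
$$

Equations (6) and (7) are the formulas of [2, Sec. II E]. We prove Eq. (8) in Appendix B, Eq. (6) in Appendix C, and Eq. (7) in Appendix D. Appendix E, which the proof does not use, confirms that $V$ is the stationary voltage of the Marcus dynamics.

## III. CONSEQUENCES OF THE COUPLING

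### A. Synaptic efficacies are Poisson rates

In units of $1/\tau$, sources of value $u$, $V_\mathrm{e}$, and $V_\mathrm{i}$ occur at rates $1$, $a_{\mathrm{e},1}$, and $a_{\mathrm{i},1}$. Equation (6) is the corresponding weighted average.

For the variance, we draw two copies of the ticks over the same input. Twice the denominator of Eq. (7) is the rate at which a source occurs in at least one copy. Only events that are sources in both copies contribute to the numerator. Among these, $4c_\mathrm{ei}$ is the rate of those to which the two copies assign opposite synaptic types. This can only happen when excitation and inhibition arrive together.

Writing $R=\theta V_\mathrm{e}+(1-\theta)V_\mathrm{i}$, the same count gives the manifestly nonnegative form found in [2]:

$$
\mathbb{V}[V]=\frac{b\tau\,\mathbb{E}_\mathrm{ei}\big[(1-e^{-W})^2(R-m)^2\big]}{2+b\tau\,\mathbb{E}_\mathrm{ei}\big[1-e^{-2W}\big]}. \tag{9}
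$$

### B. The formulas extend to infinite input pools and to graded synapses

The large-pool limit of [2] involves drives with infinitely many small jumps per unit time. Our proof applies unchanged to any jump intensity $\nu$ with $\int\min(W,1)\,\mathrm{d}\nu<\infty$, because sources still occur at a finite rate. Equations (6)–(9) then hold with $b\,\mathbb{E}_\mathrm{ei}[\,\cdot\,]$ replaced by $\int\cdot\,\mathrm{d}\nu$.

The rectangular pulse is not essential either. For a compound Poisson drive with $\mathbb{E}_\mathrm{ei}[W]<\infty$, Eqs. (6) and (7) hold for any nonnegative causal pulse of unit area and finite first moment, provided excitation and inhibition share it. This includes exponentially decaying synapses with a common time constant. Both extensions are proved in Appendix F.

## IV. DISCUSSION

### A. Moment analysis

The formulas are due to [2], and our contribution is their proof. Compared with the fixed-point approach of [7], it needs no jump rule, no Palm calculus, and no conversion of shifted moments into centered ones. Once the limit dynamics and the convergence of its moments are granted, a generator calculation is also brief. The coupling takes neither for granted: convergence reduces to the observation that two exponential gaps are rarely shorter than $\epsilon\tau$. General convergence theorems for smoothed jump noise [12] are therefore not required.

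The probabilistic ideas have clear precedents. Representing a linear dynamics by a backward-traced random variable, and its second moment by two copies, is standard for the voter model [10]. Gnedin and Pitman [11] group independent samples according to the jumps of a subordinator in which they fall. They express the size distribution of the first group through ratios of rates, and use the fact that the remaining samples start afresh. Appendix D is their two-sample argument, with the integrated conductance as the subordinator and with reversal potentials attached to the samples. What we add is the identification (3) for the neuron at positive synaptic time, together with a coupling of all synaptic times through common patterns.

### B. Limitations of the approach

A first limitation is that Eq. (3) relies on the linearity of Eq. (1) in the voltage, which a spiking reset would destroy. A second is that excitation and inhibition must share their time course within an event. Otherwise, the value of the last tick of a pattern would not have the law used here. Finally, we treat only the first two moments of one neuron. Higher and mixed moments of the limit dynamics are obtained in [7].

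## APPENDIX A: LAST-TICK REPRESENTATION

In all appendices we measure time in units of $\tau$, so that $\tau=1$. We use two textbook properties of Poisson processes [13].

**(P1)** A countable superposition of independent Poisson processes is Poisson, with the sum of their intensities. If the points of a Poisson process receive independent labels, whose law may depend on the point, the labeled points form a Poisson process. Restrictions of a Poisson process to disjoint sets are independent Poisson processes.

**(P2)** Consider a Poisson process of labeled points on $(-\infty,0)$, with intensity $\mathrm{d}t\,\mu(\mathrm{d}k)$ and finite total rate $\lambda>0$. Read backward from $0$, its gaps are i.i.d. exponential with rate $\lambda$. Its labels are i.i.d. with law $\mu/\lambda$ and are independent of the gaps.

By variation of constants, the stationary solution of Eq. (1) is

$$
V_\epsilon(t)=\int_{-\infty}^t\big[u+V_\mathrm{e}h_\mathrm{e}(s)+V_\mathrm{i}h_\mathrm{i}(s)\big]\,e^{-\int_s^t(1+h_\mathrm{e}+h_\mathrm{i})}\,\mathrm{d}s. \tag{A1}
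$$

It is bounded, being a weighted average of $u$, $V_\mathrm{e}$, and $V_\mathrm{i}$. Every other solution approaches it at least as fast as $e^{-t}$, so the stationary law is unique.

Given $Z$, (P1) and Eq. (2) show that the ticks of value $u$, $V_\mathrm{e}$, and $V_\mathrm{i}$ form independent Poisson processes with intensities $1$, $h_\mathrm{e}$, and $h_\mathrm{i}$. The exponential in Eq. (A1) is thus the probability that no tick falls in $(s,t)$. Hence the last tick before $t$ lies in $\mathrm{d}s$ and has value $V_\mathrm{e}$ with probability $h_\mathrm{e}(s)\,\mathrm{d}s$ times this exponential, and likewise for the other two values. Taking $t=0$ gives Eq. (3).

## APPENDIX B: LIMIT OF INSTANTANEOUS SYNAPSES

Given its jump, an event is a source with probability $1-e^{-W}$. Its value is then $V_\mathrm{e}$ with probability $\theta$, since values are independent of positions. Averaging over the input, (P1) shows that the sources form a Poisson process in which

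$$
u,\ V_\mathrm{e},\ V_\mathrm{i}\quad\text{occur at rates}\quad 1,\ a_{\mathrm{e},1},\ a_{\mathrm{i},1}. \tag{B1}
$$

The total rate is $\lambda=1+a_{\mathrm{e},1}+a_{\mathrm{i},1}$.

Let $0>S_1>S_2$ be the dates of the last two sources. Every tick belongs to a source, and a source dated $S$ has all its ticks in $[S,S+\epsilon)$. Suppose that both gaps $-S_1$ and $S_1-S_2$ exceed $\epsilon$. Then the ticks of the last source all precede $0$ and follow those of all older sources, so that $X_\epsilon=X$.

By (P2), each gap is at most $\epsilon$ with probability at most $\lambda\epsilon$. Equations (3) and (4) therefore give

$$
\mathbb{E}|V_\epsilon-V|\le\mathbb{E}|X_\epsilon-X|\le\Delta\,\mathbb{P}[X_\epsilon\ne X]\le2\lambda\epsilon\Delta,
$$

which is Eq. (8). As $V_\epsilon$ and $V$ lie in a fixed bounded interval, the mean and variance of $V_\epsilon$ converge to those of $V$.

## APPENDIX C: STATIONARY VOLTAGE MEAN

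By (P2) and Eq. (B1), $X$ takes the values $u$, $V_\mathrm{e}$, and $V_\mathrm{i}$ with probabilities $1/\lambda$, $a_{\mathrm{e},1}/\lambda$, and $a_{\mathrm{i},1}/\lambda$. Hence $\mathbb{E}[V]=\mathbb{E}[X]=m$, which proves Eq. (6).

## APPENDIX D: STATIONARY VOLTAGE VARIANCE

Keep the input $Z$, and draw a second, independent copy of the leak ticks and patterns. Let $X'$ be the value of its last source. Given $Z$, the variables $X$ and $X'$ are independent with common mean $V$, so that

$$
\mathbb{V}[V]=\mathbb{E}\big[(X-m)(X'-m)\big]. \tag{D1}
$$

Going backward from $0$, list everything that is a source in at least one copy. Label each item with its pair of values, leaving an entry blank when the item is not a source in that copy. An event is missed by both copies with probability $e^{-2W}$. The items thus form a Poisson process of rate

$$
\Lambda=2+b\,\mathbb{E}_\mathrm{ei}\big[1-e^{-2W}\big]=2\,(1+a_{\mathrm{e},2}+a_{\mathrm{i},2}),
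$$

and by (P2) their labels are i.i.d. The variables $X$ and $X'$ are the first nonblank entries in the two coordinates of this list.

Condition on the first label. If its second entry is blank, then $X$ is fixed, whereas $X'$ is read from the rest of the list. The rest is independent of the first label and has the law of the whole list, so $X'$ still has mean $m$. This case contributes zero to Eq. (D1). By symmetry, so does a blank first entry.

The remaining labels come from events that are sources in both copies. Given the jump, this has probability $(1-e^{-W})^2$, and the two values are then independent, each equal to $V_\mathrm{e}$ with probability $\theta$. By Eq. (5), these labels occur at the following rates:

| Label | Rate |
|---|---|
| $(V_\mathrm{e},V_\mathrm{e})$ | $b\,\mathbb{E}_\mathrm{ei}[\theta^2(1-e^{-W})^2]=2(a_{\mathrm{e},12}-c_\mathrm{ei})$ |
| $(V_\mathrm{i},V_\mathrm{i})$ | $b\,\mathbb{E}_\mathrm{ei}[(1-\theta)^2(1-e^{-W})^2]=2(a_{\mathrm{i},12}-c_\mathrm{ei})$ |
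| $(V_\mathrm{e},V_\mathrm{i})$ or $(V_\mathrm{i},V_\mathrm{e})$ | $2b\,\mathbb{E}_\mathrm{ei}[\theta(1-\theta)(1-e^{-W})^2]=4c_\mathrm{ei}$ |

Each label comes first with probability equal to its rate divided by $\Lambda$. With $d_\mathrm{e/i}=V_\mathrm{e/i}-m$, Eq. (D1) becomes

$$
\mathbb{V}[V]=\frac{(a_{\mathrm{e},12}-c_\mathrm{ei})\,d_\mathrm{e}^2+(a_{\mathrm{i},12}-c_\mathrm{ei})\,d_\mathrm{i}^2+2c_\mathrm{ei}\,d_\mathrm{e}d_\mathrm{i}}{1+a_{\mathrm{e},2}+a_{\mathrm{i},2}}.
$$

Since $d_\mathrm{e}-d_\mathrm{i}=V_\mathrm{e}-V_\mathrm{i}$, this is Eq. (7), and the main result is proved. Summing the table inside the expectation instead gives Eq. (9), because $\theta d_\mathrm{e}+(1-\theta)d_\mathrm{i}=R-m$.

## APPENDIX E: MARCUS JUMP RULE

Let $X(t)$ be the value of the last source dated at or before $t$. The process $V(t)=\mathbb{E}[X(t)\mid Z]$ is stationary, and $V(0)=V$ almost surely.

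Fix $Z$. If $(s,t]$ contains no event, then $X(t)=X(s)$ unless a leak tick falls in this interval, in which case $X(t)=u$. Therefore

$$
V(t)-u=e^{-(t-s)}\big(V(s)-u\big).
$$

At an event $T_n$, the value is kept with probability $e^{-W_n}$. Otherwise it is replaced by an independent value of mean $R_n$. Therefore

$$
V(T_n)-V(T_n^-)=(1-e^{-W_n})\big(R_n-V(T_n^-)\big).
$$

These two relations are the Marcus dynamics used in [2,7]. Any two solutions with the same input approach each other at least as fast as $e^{-t}$, so $V$ has the unique stationary law of that dynamics.

## APPENDIX F: OTHER DRIVES AND PULSE SHAPES

*Infinitely many jumps.* Let the events form a Poisson process with intensity $\mathrm{d}t\,\nu(\mathrm{d}W_\mathrm{e},\mathrm{d}W_\mathrm{i})$, where $\int\min(W,1)\,\mathrm{d}\nu<\infty$. In a bounded time window, finitely many jumps exceed $1$, and the sum of the others has finite mean. The conductances (2) are thus almost surely locally bounded, and Eq. (1) makes sense in integrated form. The rates

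$$
\lambda=1+\int(1-e^{-W})\,\mathrm{d}\nu,\qquad \Lambda=2+\int(1-e^{-2W})\,\mathrm{d}\nu
$$

are finite. Appendices A–D use nothing else about the total number of events, so they apply as written.

*Other pulses.* Return to a compound Poisson drive and assume $\mathbb{E}_\mathrm{ei}[W]<\infty$. Let $\kappa$ be a probability density on $[0,\infty)$ with finite mean $\bar\kappa$, and replace Eq. (2) with

$$
h_\mathrm{e/i}(t)=\frac1\epsilon\sum_nW_{\mathrm{e/i},n}\,\kappa\Big(\frac{t-T_n}{\epsilon}\Big).
$$

These conductances have finite mean, so they are almost surely locally integrable. Draw pattern $n$ with intensity $W_n\kappa(x)\,\mathrm{d}x$. Its total mass is still $W_n$, so Appendix A, Eq. (B1), and Appendices C and D are unchanged. Only the comparison of $X_\epsilon$ with $X$ needs revisiting.

Let $S_k$ be the date of the $k$th source before $0$. Let $L_k$ be the rightmost position in its pattern, with $L_k=0$ for a leak tick. Then $X_\epsilon=X$ unless $S_1+\epsilon L_1\ge0$, or $S_k+\epsilon L_k\ge S_1$ for some $k\ge2$.

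By (P2), the first possibility has probability at most $\epsilon\lambda\,\mathbb{E}[L_1]$. The same quantity is the expected number of indices $k$ realizing the second. Bounding the rightmost position by the sum of all positions gives $\lambda\,\mathbb{E}[L_1]\le b\,\mathbb{E}_\mathrm{ei}[W]\,\bar\kappa$. Hence

$$
\mathbb{E}|V_\epsilon-V|\le2\epsilon\,b\,\mathbb{E}_\mathrm{ei}[W]\,\bar\kappa\,\Delta,
$$

and Eqs. (6) and (7) follow as before.
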